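# On the error exponent of nested sampling for multistage discrete stochastic programs with stochastic constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We study a stochastic program with a fixed number $T$ of stages, finite decision sets, bounded costs and exogenous information. Its constraints are conditional expectations that must be estimated by simulation, and some optimal decision is assumed strictly feasible in almost every scenario. For light-tailed noise, Ta, Mai, Bastin and L'Ecuyer bounded the error probability of the nested sample average approximation (SAA). In terms of the total number $B$ of simulation draws, their bound is at best $\exp(-cB^{1/T})$. We give an adaptive sampling scheme whose error probability is exponentially small in $B$ itself, at all accuracies $\varepsilon$ simultaneously. It needs known bounds on the costs and on the variance of the noise, but no light tails and no knowledge of optimality gaps or constraint margins. When the constraint values have bounded densities near zero, the exponent is of order $B\varepsilon^2$, up to a power of $\ln(1/\varepsilon)$, for every fixed $T$. In general, the exponent is expressed through the sensitivity of the recourse values to the constraints. A minimax lower bound for two-stage problems matches it up to logarithmic factors and a constant rescaling of $\varepsilon$. For the SAA itself, with light tails and a finite value assigned to infeasible subproblems, we remove the covering assumption and the logarithmic terms from the earlier bounds.

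**Keywords** Sample average approximation · multistage stochastic program · expected value constraints · large deviations · multilevel Monte Carlo

## 1 Introduction

### 1.1 Motivation and Problem Formulation

A call center fixes its staffing in advance and revises it, at a cost, as forecasts improve. Whether a staffing meets the service targets under a given forecast can only be found by simulation. Effort must then be divided between generating forecasts and checking constraints under each of them. We ask how fast the probability of a wrong initial decision can decrease with the total effort.

We use the model of Ta et al. (2021). Let $T\ge2$, and let $\xi^t$ be the information accumulated up to stage $t$. Thus $\xi^1,\dots,\xi^T$ is a Markov chain, which we take on standard Borel spaces, with $\xi^1$ deterministic. As in the scenario trees of that paper, its law does not depend on the decisions.

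The stage-$t$ decision $y$ belongs to a finite set $X^t$ and must satisfy the $K\ge1$ constraints

$$g^t(y,\xi):=\mathbb E[G^t(y,\xi,w^t)\mid\xi^t=\xi]\ge0 .$$

All functions are measurable and these expectations are finite. With $W^T\equiv0$, define for $t=T,\dots,2$

$$Q^t(x,\xi)=\min\{f^t(x,y,\xi)+W^t(y,\xi): y\in X^t,\ g^t(y,\xi)\ge0\},$$

$$W^{t-1}(x,\xi)=\mathbb E[Q^t(x,\xi^t)\mid\xi^{t-1}=\xi].$$

The problem is

$$(\mathbf{P0})\qquad \min_{x\in X^1}\ f(x):=f^1(x)+W^1(x,\xi^1)\quad\text{subject to}\quad h(x):=g^1(x,\xi^1)\ge0 .$$

Its optimal value is $v^*$ and its set of optimal solutions is $X^*$.

### 1.2 The Simulation Budget

The cost functions can be evaluated exactly. At a stage-$t$ scenario $\xi$ that has already been generated, one *draw* produces either a successor $\xi^{t+1}$ or one replication $(G^t(y,\xi,w^t))_{y\in X^t}$. The *budget* $B$ bounds the total number of draws. Like the sample sizes of an SAA, it does not count the work of minimizing over the decisions.

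Each method below builds estimates $\hat f$ and $\hat h$ and solves

$$(\mathbf{P1})\qquad \min\{\hat f(x): x\in X^1,\ \hat h(x)\ge0\}.$$

We denote its optimal value by $\hat v$ and its set of optimal solutions by $\hat X^*$.

### 1.3 The SAA and Related Literature

Exponential convergence of the SAA is classical for discrete problems (Kleywegt et al., 2002) and for single-stage expectation constraints (Wang and Ahmed, 2008). Ta et al. (2021, Theorems 3–5) extended it to nested sampling. For two stages, with $N_2$ scenarios and $M_t$ replications per stage-$t$ node, they bound the error probability by

$$C\left(e^{-bM_1}+e^{-bN_2}+N_2\,e^{-bM_2}\right).$$

They remove the factor $N_2$ under a finite covering assumption and a restriction on the sample sizes. They also sketch a multistage bound, their (51), and report being unable to remove the corresponding factors from it. A tree with $T$ stages uses at least $N_2\cdots N_TM_T$ draws, so none of these bounds decreases faster than $\exp(-cB^{1/T})$.

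Multilevel Monte Carlo (Giles, 2008; Rhee and Glynn, 2015) reduces the cost of nested simulation in two related settings.

The first is repeated nesting of *Lipschitz* functions (Syed and Wang, 2023; Sun et al., 2026). Şen et al. (2026) reach root mean square error $\varepsilon$ with $O(\varepsilon^{-2}\ln^{2T-2}(1/\varepsilon))$ scenarios, and they also give high-probability bounds. Their framework covers finite control problems whose feasible sets are observed. It does not cover (P0), where $Q^t$ is discontinuous in the estimated quantity $g^t$.

The second is the probability that *one* conditional expectation exceeds a threshold. Broadie et al. (2011) concentrate replications on scenarios near the threshold. Giles and Haji-Ali (2019) combine this idea with multilevel sampling and obtain cost $O(\varepsilon^{-2}\ln^2(1/\varepsilon))$ under bounded-density and moment conditions. See also Elfverson et al. (2016) and Haji-Ali et al. (2022). Lee and Valiant (2021) find the optimal complexity for a population of coins whose biases are separated from the threshold by a known gap.

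In (P0), discontinuities occur at every stage and their effects pass through all earlier minimizations. The assumptions of Ta et al. also impose no rate on the probability that a constraint is nearly active. We know of no earlier method for this setting that attains an error probability exponentially small in $B$ without being tuned to such a rate.

### 1.4 Our Results

The assumptions are stated in Sections 2–4. All results assume bounded costs and strict feasibility of some optimal decision.

**The SAA.** Under light tails, Theorem 1 bounds the error probability by $C\sum_te^{-bN_t}+C\sum_te^{-bM_t}$ for any $T$. It needs no covering assumption and allows common random numbers across nodes. Infeasible sampled subproblems receive a finite value. Example 1 then shows that a consistent SAA can be forced to converge subexponentially in $B$.

**The main result.** Suppose that a bound $\alpha$ on the recourse costs and a bound $\sigma^2$ on the variances are known. Theorem 2 gives a scheme whose probability of an error larger than $\varepsilon$ is at most

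$$3\exp\left(-\frac{c_TB}{H\ln^{4T-1}(3dH)}\right),\qquad H=\frac{(\alpha+\sigma\lambda(\varepsilon/48))^2}{\varepsilon^2}+\frac{\sigma^2}{\zeta^2},$$

for all $B$ and all $\varepsilon\in(0,\alpha]$. Here $d=K\max_t|X^t|$, $\zeta$ is the margin of the first-stage constraints, and $\lambda(\cdot)$ is an approximate shadow price of the later constraints. The scheme uses none of $\varepsilon$, $\zeta$ and $\lambda$.

With bounded densities near zero, a budget of order $\varepsilon^{-2}\ln^{4T-1}(1/\varepsilon)\ln(1/\beta)$ therefore gives confidence $1-\beta$. For comparison, the two-stage sample sizes of Ta et al. (2021, Corollary 1) multiply to order $\varepsilon^{-4}\ln^2(1/\beta)$ in this case, for an optimality gap $\varepsilon$.

**A lower bound.** Theorem 3 shows that $H$ is the right quantity in the minimax sense, already for $T=2$, up to logarithms and a constant rescaling of $\varepsilon$.

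The scheme computes upper and lower bounds on recourse values and resamples scenarios in proportion to the distance between these bounds. This gives a deterministic cost, bounds whose validity requires no margin condition, and a width that adapts to the unknown margins.

Several ingredients are borrowed. Besides multilevel telescoping and selective refinement, we use resampling as in particle filters (Gordon et al., 1993) and the median of means (Nemirovski and Yudin, 1983). Samplewise error estimates also drive the levels in Detommaso et al. (2019). We combine accuracy levels by intersecting confidence sets, following Lepski (1990) and Devroye et al. (2016). Balagopalan et al. (2026) give a related passage from fixed confidence to fixed budget in best-arm identification.

Section 2 introduces the sensitivity function. Sections 3, 4 and 5 prove the three theorems. Section 6 treats a staffing example and Section 7 concludes.

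## 2 Sensitivity of the recourse values

We write $\|\cdot\|$ for the maximum norm. We regard $Q^t(\xi)$, $W^t(\xi)$, $g^t(\xi)$, $f$ and $h$ as vectors, each with at most $d=K\max_t|X^t|$ components. Vector inequalities and the addition of a scalar are componentwise. For $\delta\in\mathbb R$, let

$$Y^t_\delta(\xi)=\{y\in X^t: g^t(y,\xi)\ge\delta\}.$$

**Assumption 1** *For every $t$, $Y^t_0(\xi^t)\ne\emptyset$ almost surely. The costs $f^2,\dots,f^T$ are nonnegative and $\sum_{t=2}^T\sup f^t\le\alpha$, where $0<\alpha<\infty$.*

Bounded costs can always be made nonnegative by adding constants.

**Assumption 2** *Some $x\in X^*$ has $h(x)>0$. For each $t\ge2$, each $x\in X^{t-1}$ and almost every $\xi^t$, some minimizer $y$ in the definition of $Q^t(x,\xi^t)$ has $g^t(y,\xi^t)>0$.*

This is the nondegeneracy condition of Ta et al., in the form used in their proofs.

For $t\ge2$, $Y\subseteq X^t$ and $V\in\mathbb R^{X^t}$, define

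$$\Phi^t_\xi(Y,V)(x)=\min\big(\{\alpha\}\cup\{f^t(x,y,\xi)+V(y):y\in Y\}\big),\qquad x\in X^{t-1}.$$

This operator is nonincreasing in $Y$, and it is nondecreasing and 1-Lipschitz in $V$. Under Assumption 1,

$$Q^t(\xi)=\Phi^t_\xi(Y_0^t(\xi),W^t(\xi))$$

almost surely. We adopt this as the definition everywhere, so that $Q^t$ and $W^t$ always take values in $[0,\alpha]$.

For $\delta,\eta>0$, let

$$D^t(\xi,\delta)=\big\|\Phi^t_\xi(Y^t_\delta(\xi),W^t(\xi))-\Phi^t_\xi(Y^t_{-\delta}(\xi),W^t(\xi))\big\|,$$

$$\psi(\delta)=\sum_{t=2}^T\mathbb E\,D^t(\xi^t,\delta),\qquad \lambda(\eta)=\sup_{\delta>0}\frac{(\psi(\delta)-\eta)^+}{\delta}.\tag{1}$$

Thus $\psi(\delta)$ measures the cost of tightening the constraints by $\delta$ instead of relaxing them by $\delta$. The number $\lambda(\eta)$ is the least nonnegative slope for which $\psi(\delta)\le\eta+\lambda(\eta)\delta$ for all $\delta$.

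**Lemma 1** *Under Assumptions 1 and 2, $\psi(\delta)\to0$ as $\delta\downarrow0$, and $\lambda(\eta)<\infty$ for all $\eta>0$. If $\psi(\delta)\le\kappa\delta^\gamma$ for all $\delta>0$, with $0<\gamma\le1$, then $\lambda(\eta)\le\kappa^{1/\gamma}\eta^{1-1/\gamma}$.*

*Proof* The decision sets are finite. Hence, for almost every $\xi$ and all small enough $\delta$, we have $Y^t_{-\delta}(\xi)=Y^t_0(\xi)$, and $Y^t_\delta(\xi)$ contains a minimizer for every $x$. Then $D^t(\xi,\delta)=0$. Since $D^t\le\alpha$, dominated convergence gives $\psi(\delta)\to0$.

The function $\psi$ is nondecreasing, so $\psi(\delta')\le\eta$ implies $\lambda(\eta)\le T\alpha/\delta'$. For the last claim, only $\delta>(\eta/\kappa)^{1/\gamma}$ contributes to the supremum in (1), and there $\psi(\delta)/\delta\le\kappa\delta^{\gamma-1}\le\kappa^{1/\gamma}\eta^{1-1/\gamma}$. $\square$

Note that $D^t(\xi,\delta)=0$ unless some component of $g^t(\xi)$ lies in $[-\delta,\delta]$. If these components have bounded densities near zero for $t\ge2$, Lemma 1 applies with $\gamma=1$, and $\lambda$ is bounded.

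By Assumption 2, we can fix $\zeta>0$ such that some $x^*\in X^*$ has $h(x^*)\ge\zeta$, and every infeasible $x$ has a component of $h(x)$ strictly below $-\zeta$. We also fix $\rho\in(0,\alpha]$ such that $f(x)\ge v^*+\rho$ for every feasible $x\notin X^*$. Define the error event

$$\mathcal E(\varepsilon)=\{\|\hat f-f\|>\varepsilon\}\cup\{\|\hat h-h\|>\zeta\}.$$

**Lemma 2** *Under Assumptions 1 and 2, outside $\mathcal E(\varepsilon)$ we have $\hat X^*\neq\emptyset$ and $|\hat v-v^*|\le\varepsilon$, and every $\hat x\in\hat X^*$ is feasible for (P0) with $f(\hat x)\le v^*+2\varepsilon$. In particular, $\emptyset\ne\hat X^*\subseteq X^*$ outside $\mathcal E(\rho/3)$.*

*Proof* The point $x^*$ is feasible for (P1), and every feasible point of (P1) is feasible for (P0). Therefore

$$v^*-\varepsilon\le f(\hat x)-\varepsilon\le\hat v\le\hat f(x^*)\le v^*+\varepsilon.\qquad\square$$

It thus suffices to bound $\mathbb P[\mathcal E(\varepsilon)]$. We use three standard facts.

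- *Hoeffding's inequality* (Hoeffding, 1963). An average of $n$ independent variables with values in $[0,a]$ exceeds its mean by at least $s$ with probability at most $\exp(-2ns^2/a^2)$. The same holds for the lower tail.
- *Chernoff's bound.* If a variable has a finite moment generating function near zero, then for each $\delta>0$ there is $b>0$ such that, for every $M$, the average of $M$ independent copies deviates from the mean by more than $\delta$ with probability at most $2e^{-bM}$.
- For $q\in[1/4,3/4]$, the Kullback–Leibler divergence between Bernoulli laws satisfies
$$\mathrm{kl}(p,q)\le\frac{(p-q)^2}{q(1-q)}\le\frac{16}{3}(p-q)^2.\tag{2}$$

## 3 Large-deviation probabilities for the SAA

Fix a finite tree in which each stage-$t$ node $\nu$ carries a scenario $\xi_\nu$ and at least $M_t$ replications. If $t<T$, it has at least $N_{t+1}$ children. These numbers are deterministic and may differ between nodes.

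We require only that, conditionally on $\xi_\nu$, the children's scenarios are i.i.d. with the correct law, and likewise for the replications. Samples at different nodes may be dependent. By induction, $\xi_\nu$ has the law of $\xi^t$.

Let $\hat g_\nu$ be the average of the replications at $\nu$, and let $\operatorname{avg}_c$ denote the average over its children, taken to be zero at the leaves. For $t\ge2$, the SAA values are

$$\hat Q_\nu=\Phi^t_{\xi_\nu}\big(\{y:\hat g_\nu(y)\ge0\},\ \operatorname{avg}_c\hat Q_c\big).$$

At the root, $\hat f=f^1+\operatorname{avg}_c\hat Q_c$ and $\hat h=\hat g_\nu$.

This is the usual SAA whenever all sampled subproblems are feasible. Otherwise values are capped at $\alpha$. A bounded convention is also implicit in Ta et al., whose proofs bound $|\hat Q-Q|$ by a constant.

**Assumption 3** *For each $t$ and almost every $\xi^t$, every component of $G^t(\cdot,\xi^t,w^t)$ has a finite conditional moment generating function in a neighborhood of zero, which may depend on $\xi^t$.*

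**Theorem 1** *Suppose Assumptions 1–3 hold, and let $\varepsilon>0$.*

*(a) There are $C,b>0$, independent of the tree and of the dependence between nodes, such that*

$$\mathbb P[\mathcal E(\varepsilon)]\le C\sum_{t=2}^Te^{-bN_t}+C\sum_{t=1}^Te^{-bM_t}.$$

*(b) If the subtrees rooted at stage 2, including their root scenarios, are independent, there is $n^*$ such that*

$$\mathbb P[\|\hat f-f\|>\varepsilon]\le2d\exp\big(-N_2\varepsilon^2/(2\alpha^2)\big)$$

*whenever $N_3,\dots,N_T$ and $M_2,\dots,M_T$ are at least $n^*$.*

*Proof* The idea is to control the weighted fraction of inaccurate nodes, instead of requiring every node to be accurate.

Choose $\delta>0$ with $\psi(\delta)\le\varepsilon/8$. Let $\Xi^t_b$ be the set of $\xi$ at which, for every $M$, an average of $M$ replications differs from $g^t(\xi)$ by more than $\delta$ in norm with probability at most $2de^{-bM}$. By Chernoff's bound, $\Xi_b^t$ increases to a set of full measure as $b\downarrow0$. Fix $b$ such that

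$$\alpha\sum_{t\ge2}\mathbb P[\xi^t\notin\Xi^t_b]\le\varepsilon/8.$$

For $t\ge2$, let $\tilde D^t(\xi)$ equal $D^t(\xi,\delta)$ on $\Xi^t_b$ and $\alpha$ elsewhere, and let $\tilde D^1=0$. Put

$$U^t(\xi)=\mathbb E\Big[\sum_{s\ge t}\tilde D^s(\xi^s)\,\Big|\,\xi^t=\xi\Big].$$

Then $0\le U^t\le T\alpha$ and $U^1(\xi^1)\le\varepsilon/4$.

For a stage-$t$ node, define

$$\begin{aligned}z_\nu={}&\alpha\,\mathbb I\big[t\ge2,\ \xi_\nu\in\Xi^t_b,\ \|\hat g_\nu-g^t(\xi_\nu)\|>\delta\big]+\big\|\operatorname{avg}_cQ^{t+1}(\xi_c)-W^t(\xi_\nu)\big\|\\&+\big|\operatorname{avg}_cU^{t+1}(\xi_c)-\mathbb E[U^{t+1}(\xi^{t+1})\mid\xi^t=\xi_\nu]\big|,\end{aligned}$$

omitting the last two terms if $t=T$. Then $z_\nu\le(T+2)\alpha$. With $s=\varepsilon/(8T)$, Hoeffding's inequality gives

$$\mathbb P[z_\nu>s]\le2de^{-bM_t}+2(d+1)\exp\big(-N_{t+1}s^2/(2T^2\alpha^2)\big),\tag{3}$$

without the last term if $t=T$.

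Let $E_\nu=\|\hat Q_\nu-Q^t(\xi_\nu)\|$, with $E_\nu=\|\hat f-f\|$ at the root. If $\|\hat g_\nu-g^t(\xi_\nu)\|\le\delta$, both the sampled and the true feasible sets lie between $Y^t_\delta(\xi_\nu)$ and $Y^t_{-\delta}(\xi_\nu)$. Exchanging them then changes $\Phi^t_{\xi_\nu}(\cdot,W^t(\xi_\nu))$ by at most $D^t(\xi_\nu,\delta)$. In all cases the change is at most $\alpha$. Since $\Phi$ is 1-Lipschitz in its second argument,

$$E_\nu-U^t(\xi_\nu)\le z_\nu+\operatorname{avg}_c\big(E_c-U^{t+1}(\xi_c)\big).\tag{4}$$

Let $p_\nu$ be the probability of reaching $\nu$ from the root by choosing children uniformly. These weights sum to one at each stage. Iterating (4) yields

$$\|\hat f-f\|\le\frac\varepsilon4+\sum_\nu p_\nu z_\nu\le\frac{3\varepsilon}8+(T+2)\alpha\sum_\nu p_\nu\mathbb I[z_\nu>s].$$

By Markov's inequality,

$$\mathbb P[\|\hat f-f\|>\varepsilon]\le\frac{2(T+2)\alpha}{\varepsilon}\sum_\nu p_\nu\mathbb P[z_\nu>s].$$

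Together with (3) and Chernoff's bound for $\hat h$, this proves (a).

For (b), iterate (4) from a child $c$ of the root and take expectations:

$$\mathbb E E_c\le3\varepsilon/8+T(T+2)\alpha\max_{\nu\ne\text{root}}\mathbb P[z_\nu>s].$$

By (3), this is at most $\varepsilon/2$ when $n^*$ is large. Hence $\|\mathbb E\hat f-f\|\le\varepsilon/2$. Now apply Hoeffding's inequality to the components of the independent vectors $\hat Q_c$, which lie in $[0,\alpha]$. $\square$

Part (b) separates bias from concentration, as Hu et al. (2020) do for Lipschitz problems. It gives exponential convergence in $B$ at one accuracy, provided $n^*$ is known. However, $n^*$ depends on the instance and on $\varepsilon$, and the next example shows that this limitation is real.

*Example 1* Let $T=2$, let $X^1$ be a singleton, and let $f^1=0$ and $G^1\equiv1$. Take $X^2=\{0,1\}$, $f^2(x,y,\xi)=y$, and $\xi=\xi^2$ uniform on $(-1,1)$. With $w$ standard normal, set

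$$G^2(1,\xi,w)=1,\qquad G^2(0,\xi,w)=\begin{cases}-1,&\xi<0,\\ \xi+w,&\xi\ge0.\end{cases}$$

With $\alpha=1$, we have $v^*=1/2$ and $\psi(\delta)\le\delta$.

Use $N$ independent scenarios with $M$ independent replications each, so that $N\le B/M$. Then $N\hat v$ is binomial with success probability

$$q_M=\frac12+\frac12\int_0^1\mathbb P[w>u\sqrt M]\,du\ \in\ \Big[\frac12+\frac1{13\sqrt M},\ \frac34\Big].$$

If $\hat v\to v^*$ in probability as $B\to\infty$, then $q_M\to1/2$, so $M\to\infty$. For every $\varepsilon<1/2$, it follows that

$$\mathbb P[|\hat v-v^*|>\varepsilon]\ge\mathbb P[\hat v=1]\ge2^{-N}=e^{-o(B)}.$$

Suppose instead that $M$ is fixed and tuned to $\varepsilon$. The error probability can vanish only if $q_M\le1/2+\varepsilon$, which forces $M\ge(13\varepsilon)^{-2}$. By Cramér's theorem for binomials and (2), the exponent per draw is then at most $\mathrm{kl}(1/2+\varepsilon,q_M)/M=O(\varepsilon^4)$.

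On this instance, the scheme of the next section has an exponent per draw of order at least $\varepsilon^2/\ln^7(1/\varepsilon)$, for all small $\varepsilon$ at once. ■

## 4 Exponential convergence in the total budget

We now replace Assumption 3 by a variance bound.

**Assumption 4** *For all $t$ and $\xi$, each component of $G^t(\cdot,\xi,w^t)$ has conditional variance at most $\sigma^2$, where $\sigma>0$. The numbers $\alpha$ and $\sigma$ are known.*

A uniform variance bound also appears in the proofs and sample sizes of Ta et al. For chance constraints, one can take $\sigma=1/2$.

### 4.1 Enclosures of the Recourse Values

An *enclosure* of a vector $q$ is a pair $(\underline q,\overline q)$. It is *correct* if $\underline q\le q\le\overline q$, and its *error* is $\|\overline q-q\|+\|q-\underline q\|$.

Fix an integer $L\ge1$. Let $m=m_L$ be the least positive odd integer such that

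$$(324L^3T^2m)^{T-1}\,4^L\,(2L+3)\,d\,e^{-m/8}\le1/8,\tag{5}$$

and set

$$\theta=\frac1{36LT},\qquad n=81L^2T^2m,\qquad\delta_\ell=\sigma2^{-\ell}.$$

Note that $2n\theta^2=m/8$. We define three routines for levels $0\le\ell\le L$. Every call uses fresh random numbers.

**Test$(t,\xi,\ell)$** generates $m$ batches of $16\cdot4^\ell$ replications at $\xi$. It returns the componentwise median $\tilde g$ of the batch means.

**Value$(t,\xi,\ell)$**, for $t\ge2$, returns an enclosure of $Q^t(\xi)$. It obtains $\tilde g$ from Test$(t,\xi,\ell)$. It obtains $(\underline W,\overline W)$ from Mean$(t,\xi,\ell)$ if $t<T$, and sets both vectors to zero if $t=T$. It returns

$$\underline Q=\Phi^t_\xi(\{y:\tilde g(y)\ge-\delta_\ell/2\},\underline W),\qquad\overline Q=\Phi^t_\xi(\{y:\tilde g(y)\ge\delta_\ell/2\},\overline W).$$

**Mean$(t,\xi,\ell)$**, for $t<T$, returns an enclosure of $W^t(\xi)$. It proceeds in rounds $j=0,\dots,\ell$. Round $j$ holds $n_j=n4^{\ell-j}$ scenarios $\xi_{j,i}$ with positive weights $p_{j,i}$, which need not sum to one.

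1. Draw $\xi_{0,1},\dots,\xi_{0,n_0}$ independently from the law of $\xi^{t+1}$ given $\xi^t=\xi$. Set $p_{0,i}=1/n_0$ and $Z_0=\alpha$.

2. For $j=0,\dots,\ell$, call Value$(t+1,\xi_{j,i},j)$ for each $i\le n_j$, obtaining $(\underline Q_{j,i},\overline Q_{j,i})$. If $j<\ell$, prepare the next round as follows. Put
$$r_{j,i}=\|\overline Q_{j,i}-\underline Q_{j,i}\|+\alpha2^{-j},\qquad Z_{j+1}=\sum_ip_{j,i}r_{j,i}.$$
Draw independent indices $I_1,\dots,I_{n_{j+1}}$ with $\mathbb P[I_k=i]=p_{j,i}r_{j,i}/Z_{j+1}$, and set
$$\xi_{j+1,k}=\xi_{j,I_k},\qquad p_{j+1,k}=\frac{Z_{j+1}}{n_{j+1}\,r_{j,I_k}},$$
$$A_{j+1}=\sum_ip_{j,i}\underline Q_{j,i}-\sum_kp_{j+1,k}\underline Q_{j,I_k}.$$

3. With $A=\sum_{j=1}^\ell A_j$ and $\omega=\theta\sum_{j=0}^\ell2^{j-\ell}Z_j$, return
$$\underline W=A+\sum_ip_{\ell,i}\underline Q_{\ell,i}-\omega,\qquad\overline W=A+\sum_ip_{\ell,i}\overline Q_{\ell,i}+\omega.$$

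Each round holds a quarter as many scenarios as the preceding one and examines them at the next level. A *run of level $L$* consists of Test$(1,\xi^1,L)$ and Mean$(1,\xi^1,L)$.

For the analysis of Mean, define

$$S_j=\sum_ip_{j,i}Q^{t+1}(\xi_{j,i}),\qquad\Delta_0=S_0-W^t(\xi),\qquad\Delta_j=S_j+A_j-S_{j-1}\quad(j\ge1).$$

We say that a test *fails* if $\|\tilde g-g^t(\xi)\|>\delta_\ell/2$. Round $j$ *fails* if $\|\Delta_j\|>\theta2^{j-\ell}Z_j$ although all enclosures of round $j-1$ are correct. The latter condition is vacuous for $j=0$. A call or a run is *clean* if no test or round fails in it, including in its nested calls.

**Lemma 3** *Under Assumptions 1 and 4, a run of level $L$ uses at most*

$$\Gamma_L=16m(4Ln)^{T-1}4^L$$

*draws, and it is clean with probability at least $7/8$.*

*Proof* Put $C_t=16m(4Ln)^{T-t}$. We claim that Test and Mean at stage $t$ and level $\ell$ together use at most $C_t4^\ell$ draws. For $t=T$ there is only the test, and the claim is clear. For $t<T$, backward induction bounds the number of draws by

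$$16m4^\ell+n4^\ell+\sum_{j=0}^\ell n_jC_{t+1}4^j\le(L+3)nC_{t+1}4^\ell\le C_t4^\ell.$$

In a test, Chebyshev's inequality shows that a given component of a batch mean errs by more than $\delta_\ell/2$ with probability at most $1/4$. The median can err by this much only if at least half of the batches do. By Hoeffding's inequality, a test therefore fails with conditional probability at most $de^{-m/8}$, given the past.

Now condition on everything preceding the resampling that creates round $j+1$, and suppose that the enclosures of round $j$ are correct. The vectors

$$V_i=\big(Q^{t+1}(\xi_{j,i})-\underline Q_{j,i}\big)/r_{j,i}$$

then have components in $[0,1]$. From the definitions,

$$\Delta_{j+1}=Z_{j+1}\Big(\frac1{n_{j+1}}\sum_kV_{I_k}-\sum_i\frac{p_{j,i}r_{j,i}}{Z_{j+1}}V_i\Big).$$

The expression in parentheses is a centered average of conditionally i.i.d. vectors. Thus round $j+1$ fails with conditional probability at most

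$$2d\exp(-2n_{j+1}\theta^24^{j+1-\ell})=2de^{-2n\theta^2}=2de^{-m/8}.$$

The same bound holds for round 0, because $0\le Q^{t+1}\le\alpha=Z_0$.

The numbers of calls in a run are deterministic. Each test uses at least $16m$ draws, so there are at most $(4Ln)^{T-1}4^L$ tests. There are at most as many calls to Mean, each with at most $L+1$ rounds. A union bound and (5) finish the proof. $\square$

### 4.2 Propagation Through the Stages

**Lemma 4** *Under Assumptions 1 and 4, every clean call to Value or Mean returns a correct enclosure. Moreover:*

*(a) the error of a clean call to Mean is at most $4\omega+\sum_ip_{\ell,i}E_{\ell,i}$, where $E_{j,i}$ denotes the error of $(\underline Q_{j,i},\overline Q_{j,i})$;*

*(b) the error of a clean call to Value$(t,\xi,\ell)$ is at most $2D^t(\xi,\delta_\ell)$ plus the error of its pair $(\underline W,\overline W)$.*

*Proof* We use backward induction on $t$, so that the enclosures returned by nested calls are correct.

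In a clean call to Mean, telescoping gives $A+S_\ell=W^t(\xi)+\sum_j\Delta_j$, and $\|\sum_j\Delta_j\|\le\omega$. Hence

$$W^t(\xi)-\underline W=\sum_ip_{\ell,i}\big(Q^{t+1}(\xi_{\ell,i})-\underline Q_{\ell,i}\big)+\Big(\omega-\sum_j\Delta_j\Big).$$

The first term is nonnegative and the second has components in $[0,2\omega]$. The same reasoning applies to $\overline W-W^t(\xi)$. This proves correctness and (a).

In a clean call to Value,

$$Y^t_{\delta_\ell}(\xi)\subseteq\{y:\tilde g(y)\ge\delta_\ell/2\}\subseteq Y^t_0(\xi)\subseteq\{y:\tilde g(y)\ge-\delta_\ell/2\}\subseteq Y^t_{-\delta_\ell}(\xi).$$

Monotonicity of $\Phi$ gives correctness. The Lipschitz property gives

$$\overline Q\le\Phi^t_\xi(Y^t_{\delta_\ell}(\xi),W^t(\xi))+\|\overline W-W^t(\xi)\|\le Q^t(\xi)+D^t(\xi,\delta_\ell)+\|\overline W-W^t(\xi)\|.$$

The symmetric bound for $\underline Q$ proves (b). $\square$

The next lemma is the key step. It needs only the *average* sensitivity $\psi$, and the error does not grow by a constant factor from stage to stage.

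**Lemma 5** *Suppose Assumptions 1, 2 and 4 hold. For $\eta>0$, put*

$$R_\ell=\eta+(\alpha+\sigma\lambda(\eta))2^{-\ell}.$$

*Let $E$ be the error of the enclosure of $W^1(\xi^1)$ returned by a run of level $L$. Then*

$$\mathbb E\big[E\,\mathbb I[\text{the run is clean}]\big]\le3R_L .$$

*Proof* Resampling preserves weighted expectations. Indeed, for measurable $\phi\ge0$, the expectation of $\sum_kp_{j+1,k}\phi(\xi_{j+1,k})$, conditionally on everything preceding the resampling, is

$$n_{j+1}\sum_i\frac{p_{j,i}r_{j,i}}{Z_{j+1}}\cdot\frac{Z_{j+1}}{n_{j+1}r_{j,i}}\,\phi(\xi_{j,i})=\sum_ip_{j,i}\phi(\xi_{j,i}).$$

Consequently, in every round of Mean$(t,\xi,\ell)$,

$$\mathbb E\sum_ip_{j,i}\phi(\xi_{j,i})=\mathbb E[\phi(\xi^{t+1})\mid\xi^t=\xi].\tag{6}$$

Define the *clean error* of a call as its error if it is clean, and zero otherwise. Let $a_t(\ell)$ and $b_t(\ell)$ be the expected clean errors of Mean$(t,\xi^t,\ell)$ and Value$(t,\xi^t,\ell)$, where $\xi^t$ has its marginal law. Set $a_T=0$. By Lemma 4(b),

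$$b_t(\ell)\le2\,\mathbb ED^t(\xi^t,\delta_\ell)+a_t(\ell).\tag{7}$$

Apply (6) with $\phi(\xi')$ equal to the expected clean error of Value$(t+1,\xi',j)$. The scenarios and weights of round $j$ are fixed before its calls to Value, and these calls use fresh random numbers. After averaging over $\xi^t$, the weighted sum of their clean errors therefore has expectation $b_{t+1}(j)$.

All calls nested in a clean call are clean, and $r_{j,i}\le E_{j,i}+\alpha2^{-j}$. Lemma 4(a) thus gives

$$a_t(\ell)\le b_{t+1}(\ell)+4\theta2^{-\ell}\Big(\alpha+\sum_{j=0}^{\ell-1}2^{j+1}\big(b_{t+1}(j)+\alpha2^{-j}\big)\Big).\tag{8}$$

We show by backward induction that, for $0\le\ell\le L$,

$$a_t(\ell)\le2\sum_{s>t}\mathbb ED^s(\xi^s,\delta_\ell)+\frac{T-t}{T}R_\ell.\tag{9}$$

This holds for $t=T$. Suppose it holds for $t+1$. Since $\psi(\delta_j)\le R_j$ by (1), inequality (7) yields

$$b_{t+1}(j)\le2\sum_{s>t}\mathbb ED^s(\xi^s,\delta_j)+\frac{T-t-1}{T}R_j\le3R_j.$$

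We also have $\alpha2^{-j}\le R_j$, and $2^jR_j\le2^\ell R_\ell$ for $j\le\ell$. The last term of (8) is therefore at most

$$4\theta(1+8\ell)R_\ell\le36\theta LR_\ell=R_\ell/T.$$

This proves (9). Taking $t=1$ and $\ell=L$ gives $a_1(L)\le2\psi(\delta_L)+R_L\le3R_L$. $\square$

### 4.3 The Scheme and Its Error Probability

Let $\Lambda_L=L(L+1)\Gamma_L$. Given $B$, perform $k_L=\lfloor B/\Lambda_L\rfloor$ independent runs of level $L$, for each $L\ge1$. Only finitely many $k_L$ are positive. The total number of draws is at most $B\sum_L1/(L(L+1))=B$.

A run of level $L$ gives the interval $[f^1(x)+\underline W(x),\,f^1(x)+\overline W(x)]$ for $f(x)$. For each component of $h$, it gives the closed interval of length $\delta_L$ centered at the corresponding component of $\tilde g$.

Treat each component of $(f,h)$ separately. Let $\mathcal C_L$ be the compact set of points covered by more than half of its $k_L$ intervals of level $L$. Take the largest $L$ for which $k_L\ge1$ and $\mathcal C_1\cap\dots\cap\mathcal C_L\neq\emptyset$, and use the least point of this intersection as the estimate. If there is no such $L$, use zero. This defines $\hat f$ and $\hat h$, and the scheme then solves (P1).

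**Theorem 2** *Suppose Assumptions 1, 2 and 4 hold. There is $c_T>0$, depending only on $T$, such that for every budget $B$ and every $\varepsilon\in(0,\alpha]$, the scheme satisfies*

$$\mathbb P[\mathcal E(\varepsilon)]\le3\exp\left(-\frac{c_T\,B}{H(\varepsilon)\ln^{4T-1}(3dH(\varepsilon))}\right),\tag{10}$$

*where*

$$H(\varepsilon)=\frac{(\alpha+\sigma\lambda(\varepsilon/48))^2}{\varepsilon^2}+\frac{\sigma^2}{\zeta^2}<\infty.$$

*In particular, outside an event of this probability, $|\hat v-v^*|\le\varepsilon$ and every solution of (P1) is feasible and $2\varepsilon$-optimal for (P0). For $\varepsilon=\rho/3$, the same bound applies to the probability that $\emptyset\ne\hat X^*\subseteq X^*$ fails.*

*Proof* Write $H=H(\varepsilon)\ge1$. Let $L$ be the least integer with $4^L\ge48^2H$, and take $\eta=\varepsilon/48$ in Lemma 5. Then $24R_L\le\varepsilon$ and $\delta_L\le\zeta$.

Call a run of level $L$ *good* if it is clean and $E\le24R_L$. By Lemmas 3 and 5 and Markov's inequality, it is good with probability at least $3/4$. A run of any level is clean with probability at least $7/8$.

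Let $\mathcal G$ be the event that more than half of the runs are clean at each level $j<L$, and more than half are good at level $L$. On $\mathcal G$, the true value of each component belongs to $\mathcal C_1\cap\dots\cap\mathcal C_L$, by Lemma 4. The estimate is therefore chosen from a subset of $\mathcal C_L$.

Two strict majorities intersect, so the estimate lies in the interval of some good run. That interval contains the true value. Its length is at most $\varepsilon$ for a component of $f$, and at most $\zeta$ for a component of $h$. Hence $\mathcal G$ excludes $\mathcal E(\varepsilon)$.

The left side of (5) increases with $L$, so $m_L$ is nondecreasing and $\Lambda_{j+1}\ge4\Lambda_j$. It follows that $k_j\ge4^{L-j}k_L$ for $j\le L$. Put $z=e^{-k_L/8}$. If $z<1/2$, Hoeffding's inequality gives

$$\mathbb P[\mathcal G^c]\le\sum_{j=1}^Le^{-k_j/8}\le z+z^2+\cdots\le2z.$$

If $z\ge1/2$, the bound $2z$ is trivial. Since $k_L\ge B/\Lambda_L-1$, we obtain

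$$\mathbb P[\mathcal E(\varepsilon)]\le3\exp\big(-B/(8\Lambda_L)\big).\tag{11}$$

It remains to bound $\Lambda_L$. Let $C$ denote constants depending only on $T$. For all $m,L\ge1$,

$$(324T^2m)^{T-1}\le Ce^{m/16},\qquad L^{3(T-1)}4^L(2L+3)\le Ce^{2L}.$$

By (5), this gives $m_L\le C(L+\ln d)$, and so

$$\Lambda_L\le C\,4^LL^{3T-1}(L+\ln d)^T.$$

Since $4^L\le4\cdot48^2H$, we get $\Lambda_L\le CH\ln^{4T-1}(3dH)$. Substituting in (11) proves (10), and Lemma 2 gives the remaining statements. $\square$

**Corollary 1 (Budget estimates)** *Under Assumptions 1, 2 and 4, for $\varepsilon\in(0,\alpha]$ and $\beta\in(0,1)$, we have $\mathbb P[\mathcal E(\varepsilon)]\le\beta$ if*

$$B\ge c_T^{-1}H(\varepsilon)\ln^{4T-1}(3dH(\varepsilon))\,\ln(3/\beta).$$

*If, in addition, $\psi(\delta)\le\kappa\delta^\gamma$ for all $\delta>0$, with $0<\gamma\le1$, then for a fixed instance and $\varepsilon\downarrow0$, a budget of order*

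$$\varepsilon^{-2/\gamma}\ln^{4T-1}(1/\varepsilon)\,\ln(3/\beta)$$

*suffices. The scheme does not use $\gamma$ or $\kappa$.*

*Proof* Invert (10). In the second case, Lemma 1 gives $H(\varepsilon)=O(\varepsilon^{-2/\gamma})$. $\square$

## 5 A lower bound on the error probability

We now show that no procedure can have a substantially larger exponent, even with two stages and a known bound on $\psi$. A procedure may be adaptive and randomized. It may know the whole instance except for the laws of the replications, which it learns only through draws.

Let $\bar\psi:(0,\infty)\to[0,\alpha]$ be nondecreasing, with $\bar\psi(0+)=0$ and $\bar\psi(\delta)=\alpha$ for large $\delta$. Define $\bar\lambda$ from $\bar\psi$ as in (1).

**Theorem 3** *Let $\alpha,\sigma,\zeta>0$ and $0<\varepsilon\le\alpha/8$, and put*

$$\bar H=\frac{(\alpha+\sigma\bar\lambda(8\varepsilon))^2}{\varepsilon^2}+\frac{\sigma^2}{\zeta^2}.$$

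*Consider any $B$ and any procedure that makes at most $B$ draws and returns a decision $\hat x$. There is a two-stage instance with $d=2$, satisfying Assumptions 1–4 with these values of $\alpha,\sigma,\zeta$ and with $\psi\le\bar\psi$, on which*

$$\mathbb P[\hat x\text{ is infeasible or }f(\hat x)>v^*+\varepsilon]\ge\tfrac15\exp(-4300B/\bar H).$$

On this class, Theorem 2 bounds the same probability from above in terms of $H(\varepsilon/2)$, in which $\lambda(\varepsilon/96)\le\bar\lambda(\varepsilon/96)$. This is the sense in which the two theorems match.

The main instance below is a population of coins. The order of the complexity of that problem is due to Lee and Valiant (2021), and we give a short argument adapted to our model. We use the Bretagnolle–Huber inequality (Tsybakov, 2009, Lemma 2.6): for probability measures $P,P'$ and any event $F$,

$$P(F)+P'(F^c)\ge\tfrac12\exp(-\mathrm{KL}(P\|P')).\tag{12}$$

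*Proof* Fix $\delta_\infty\ge\sigma$ with $\bar\psi(\delta_\infty)=\alpha$. Write $\bar\lambda=\bar\lambda(8\varepsilon)$, and let $X^1=\{0,1\}$ and $K=1$.

*Case 1: $\sigma^2/\zeta^2\ge\bar H/2$.* The first term of $\bar H$ is at least 64, so $\zeta\le\sigma/8$. Give the second stage one decision, zero cost and $G^2\equiv\delta_\infty$. Let $f^1(x)=\alpha x$ and $G^1(1,\cdot,\cdot)\equiv\zeta$. Let $G^1(0,\cdot,\cdot)$ take the values $\pm\sigma$, with mean $2\zeta$ in one instance and $-2\zeta$ in another.

Both instances belong to the class. Decision 1 is wrong in the first, and decision 0 is wrong in the second. By (2) and the chain rule, the divergence between the laws of the observations is at most $(64/3)B\zeta^2/\sigma^2\le43B/\bar H$. The claim follows from (12).

*Case 2: $(\alpha+\sigma\bar\lambda)^2/\varepsilon^2\ge\bar H/2$.* Let $f^1=0$ and $G^1\equiv\zeta$. Let $\xi^2$ be uniform on $\{1,\dots,J\}$, and attach an unknown sign $s_i\in\{-1,1\}$ to scenario $i$. With $X^2=\{0,1\}$, set

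$$f^2(0,y,i)=\kappa y,\qquad f^2(1,y,i)=\kappa/2,\qquad G^2(1,i,w)=\delta_\infty,\qquad g^2(0,i)=s_i\delta_*.$$

The parameters and the noise are chosen as follows.

- If $\sigma\bar\lambda>4\alpha$, choose $\delta_*>0$ with $\bar\psi(\delta_*)-8\varepsilon\ge\bar\lambda\delta_*/2$, and let $\kappa=\bar\psi(\delta_*)$. Then $\delta_*\le2\alpha/\bar\lambda<\sigma/2$. Let $G^2(0,i,w)$ take the values $\pm\sigma$, and put $\mu=\delta_*/\sigma$.
- If $\sigma\bar\lambda\le4\alpha$, take $\delta_*=\delta_\infty$ and $\kappa=\alpha$. Let $G^2(0,i,w)=s_i\delta_*$ without noise, and put $\mu=1$.

In both situations, the sign of a replication of $G^2(0,i,w)$ has mean $\mu s_i$, and

$$8\varepsilon\le\kappa\le\alpha,\qquad\kappa/\mu\ge(\alpha+\sigma\bar\lambda)/5.\tag{13}$$

Moreover, $D^2(i,\delta)$ is zero for $\delta<\delta_*$, at most $\kappa=\bar\psi(\delta_*)$ for $\delta_*\le\delta\le\delta_\infty$, and at most $\alpha$ beyond. Hence $\psi\le\bar\psi$, and every sign vector gives an instance in the class.

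Put $\tau=4\varepsilon/\kappa\le1/2$. Under $P_+$ and $P_-$, draw the signs independently with means $\tau$ and $-\tau$, respectively, and then run the procedure.

Given a history of observations, the likelihood factorizes over the scenarios. Let $z\in[-1,1]$ be the posterior mean of $s_i$ under the uniform prior. Its posterior means under $P_\pm$ are then $(z\pm\tau)/(1\pm z\tau)$, and their difference is

$$\frac{2\tau(1-z^2)}{1-z^2\tau^2}\le2\tau.$$

The two conditional probabilities of a positive replication at $i$ therefore differ by at most $\mu\tau$. They both lie in $[1/4,3/4]$, except when a noiseless sign has already been seen, in which case they are equal. All other draws have the same conditional law under $P_+$ and $P_-$. By (2), (13) and the chain rule, the divergence between the laws of the observations is at most

$$\frac{16}3B\mu^2\tau^2=\frac{256}{3}\,\frac{B\varepsilon^2\mu^2}{\kappa^2}\le\frac{4300B}{\bar H},$$

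whatever $J$ is. Write $q=\exp(-4300B/\bar H)$. By (12), at least one of $P_+[\hat x=1]$ and $P_-[\hat x=0]$ is at least $q/4$.

Finally,

$$f(1)-f(0)=\frac{\kappa}{2J}\sum_{i=1}^Js_i,$$

which tends to $\pm2\varepsilon$ in probability under $P_\pm$ as $J\to\infty$. Choose $J$ at the outset so that this difference is at distance less than $\varepsilon$ from its limit with probability at least $1-q/20$. Under one of the two priors, the returned decision then has a gap larger than $\varepsilon$ with probability at least $q/4-q/20=q/5$. The same holds for at least one fixed sign vector. $\square$

## 6 Illustration with a staffing problem

Consider one group of agents, with staffing levels $y\in\{0,\dots,\bar y\}$ that may be revised at each of $T$ stages. At the last stage, the service level must reach its target with probability at least $1-\pi$. Then $G^T$ is an indicator minus $1-\pi$, and Assumption 4 holds with $\sigma=1/2$. Ta et al. observe that their covering assumption may fail for such constraints. Neither Theorem 1 nor Theorem 2 needs it.

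Suppose that Assumption 1 holds and that, for some $\delta_*>0$:

- $g^T(y,\xi)$ is nondecreasing in $y$, and $g^T(\bar y,\xi)\ge\delta_*$;
- the law of $g^T(y,\xi^T)$ has a density bounded by $\pi_y$ on $[-\delta_*,\delta_*]$;
- one more agent increases $f^T$ by an amount between $0$ and $c^+$.

The earlier stages are unconstrained, which we encode by $G^t\equiv\delta_*$. Assumption 2 then holds, with $\zeta=\delta_*$.

For $\delta\le\delta_*$, the least staffing levels in $Y^T_\delta(\xi)$ and $Y^T_{-\delta}(\xi)$ differ by the number of $y$ with $-\delta\le g^T(y,\xi)<\delta$. Hence $\psi(\delta)\le2c^+\delta\sum_y\pi_y$. For larger $\delta$, we have $\psi(\delta)\le(T-1)\alpha$. Consequently, for every $\eta>0$,

$$\lambda(\eta)\le\max\Big\{2c^+\sum_y\pi_y,\ \frac{(T-1)\alpha}{\delta_*}\Big\}.$$

With these parameters and $T$ fixed, Corollary 1 shows that an optimal initial staffing is found with probability at least $1-\beta$ from

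$$O\big(\rho^{-2}\ln^{4T-1}(1/\rho)\ln(3/\beta)\big)$$

draws, as the gap $\rho$ tends to zero. In this bound, each further forecast update costs only logarithmic factors.

## 7 Conclusion

For multistage discrete programs with bounded costs, exogenous information and nondegenerate expectation constraints, a known variance bound suffices for an error probability that is exponentially small in the total simulation budget. The exponent adapts to the sensitivity of the recourse values. Up to logarithms and constants, it has the form that is necessary already for two stages. Under light tails, we also removed the covering assumption and the logarithmic terms from the SAA bounds of Ta et al.

The constants in our scheme are large and grow quickly with $T$, and we make no claim of numerical efficiency. We also do not claim that the power $4T-1$ of the logarithm is optimal. It would be useful to sharpen both, and to combine the enclosures with cutting-plane methods for large decision sets.

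## References

- Balagopalan K, Li Y, Zhao Y, Nguyen T, Daitche A, Nassif H, Jun KS (2026) Fixed budget is no harder than fixed confidence in best-arm identification up to logarithmic factors. arXiv:2602.03972
- Broadie M, Du Y, Moallemi CC (2011) Efficient risk estimation via nested sequential simulation. *Management Science* 57(6):1172–1194
- Detommaso G, Dodwell T, Scheichl R (2019) Continuous level Monte Carlo and sample-adaptive model hierarchies. *SIAM/ASA Journal on Uncertainty Quantification* 7(1):93–116
- Devroye L, Lerasle M, Lugosi G, Oliveira RI (2016) Sub-Gaussian mean estimators. *The Annals of Statistics* 44(6):2695–2725
- Elfverson D, Hellman F, Målqvist A (2016) A multilevel Monte Carlo method for computing failure probabilities. *SIAM/ASA Journal on Uncertainty Quantification* 4(1):312–330
- Giles MB (2008) Multilevel Monte Carlo path simulation. *Operations Research* 56(3):607–617
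- Giles MB, Haji-Ali AL (2019) Multilevel nested simulation for efficient risk estimation. *SIAM/ASA Journal on Uncertainty Quantification* 7(2):497–525
- Gordon NJ, Salmond DJ, Smith AFM (1993) Novel approach to nonlinear/non-Gaussian Bayesian state estimation. *IEE Proceedings F* 140(2):107–113
- Haji-Ali AL, Spence J, Teckentrup AL (2022) Adaptive multilevel Monte Carlo for probabilities. *SIAM Journal on Numerical Analysis* 60(4):2125–2149
- Hoeffding W (1963) Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58:13–30
- Hu Y, Chen X, He N (2020) Sample complexity of sample average approximation for conditional stochastic optimization. *SIAM Journal on Optimization* 30(3):2103–2133
- Kleywegt AJ, Shapiro A, Homem-de-Mello T (2002) The sample average approximation method for stochastic discrete optimization. *SIAM Journal on Optimization* 12(2):479–502
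- Lee JCH, Valiant P (2021) Uncertainty about uncertainty: Optimal adaptive algorithms for estimating mixtures of unknown coins. In: *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*. arXiv:1904.09228
- Lepski OV (1990) On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications* 35(3):454–466
- Nemirovski AS, Yudin DB (1983) *Problem Complexity and Method Efficiency in Optimization*. Wiley, New York
- Rhee CH, Glynn PW (2015) Unbiased estimation with square root convergence for SDE models. *Operations Research* 63(5):1026–1043
- Şen B, Hu Y, Kuhn D (2026) Multistage conditional compositional optimization. arXiv:2604.14075
- Sun Y, Wang G, Blanchet J (2026) Optimal quantum speedups for repeatedly nested expectation estimation. arXiv:2602.08120
- Syed Y, Wang G (2023) Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. In: *Proceedings of the 40th International Conference on Machine Learning*
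- Ta TA, Mai T, Bastin F, L'Ecuyer P (2021) On a multistage discrete stochastic optimization problem with stochastic constraints and nested sampling. *Mathematical Programming* 190:1–37. Numbered results refer to the authors' manuscript
- Tsybakov AB (2009) *Introduction to Nonparametric Estimation*. Springer, New York
- Wang W, Ahmed S (2008) Sample average approximation of expected value constrained stochastic programs. *Operations Research Letters* 36:515–519
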